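# Black-Box Optimal Transport: Almost-Linear Time at the Intrinsic-Dimension Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

For a smooth cost and data of intrinsic dimension $d>4$, the optimal transport (OT) cost between two samples of size $n$ estimates its population value at the rate $n^{-2/d}$. General solvers need the full $n\times n$ cost matrix to reach this accuracy. We show that, for every $\alpha>0$, $n^{1+\alpha}$ cost evaluations and operations suffice. The algorithm only queries matrix entries. It is given no coordinates, no formula for the cost and no value of $d$, and it needs neither densities nor a twist condition. The resulting running-time exponent is optimal. We obtain an analogous result for every Wasserstein distance $W_p$ on an unknown manifold, from pairwise distances alone and with constants independent of the ambient dimension. In contrast, two bounded derivatives give the same statistical rate but can force nearly quadratically many queries to find a plan. The main tool is a sparse directed network that approximates all reduced costs within a constant factor.

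## 1 Introduction

Optimal transport compares two datasets through a cost between their points. In machine learning this cost is often a learned similarity, a distance between embeddings or the output of a simulator. It can be evaluated on any pair, but little else is known about it. The data, meanwhile, are commonly assumed to have few degrees of freedom. We ask whether this hidden structure reduces computation as much as it reduces sample size.

**Statistical OT and intrinsic dimension.** In dimension $d>4$, the plug-in estimator converges at the rate $n^{-2/d}$ for the quadratic cost (Chizat et al., 2020) and for other smooth costs (Manole and Niles-Weed, 2024). This rate is minimax up to logarithms. Hundrieser, Staudt and Munk (2024) showed that $d$ can be taken to be the intrinsic dimension, even though the estimator sees only the cost matrix.

**Computational OT.** Methods for general costs read the whole matrix, and so spend at least $\varepsilon^{-d}$ operations to reach statistical accuracy $\varepsilon$. Faster methods exploit an explicit cost, usually $\|x-y\|^2$, through Gaussian kernels (Altschuler et al., 2019), expansions of the entropic bias (Chizat et al., 2020) or separability on a grid (Jacobs and Phillips, 2026).

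**OT with cost queries.** For an arbitrary bounded cost and fixed $\varepsilon$, the value can be approximated in time $n^{2-\Omega_\varepsilon(1)}$ (Beretta and Rubinstein, 2024). The saving in the exponent must vanish as $\varepsilon\to0$ (Azarmehr et al., 2025).

**The open question.** These results leave a quadratic gap between sample size and running time. Can OT with a general smooth cost be solved to its intrinsic statistical accuracy in almost-linear time?

**Contributions.** We answer this question positively.

- **An optimal exponent for all smooth costs.** From cost queries alone, we find an $\varepsilon$-optimal matching in time $(n+\varepsilon^{-\max\{2,d/2\}})^{1+\alpha}$ (Theorem 5.2). This yields the plug-in rate in time $n^{1+\alpha}$, adaptively in $d$ (Corollary 5.3).
- **All Wasserstein distances on unknown manifolds.** For $W_p^p$ with $p\ge1$, the exponent is $\max\{2,d/2,d/p\}$, again that of the sample complexity (Theorem 5.4).
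- **Computation needs more smoothness than estimation.** With bounds on only two or three derivatives, Theorem 5.2 fails (Proposition 5.5).

**Notations.** We fix a small $\gamma\in(0,1/10]$. The working accuracy $\tau$ is a negative power of two. Constants hidden by $\lesssim$, and thresholds implied by the word "small", may depend on $\gamma$, $d$ and the regularity bounds below. We write $\tau^{-o(1)}$ for a quantity that is $\lesssim_\beta\tau^{-\beta}$ for every $\beta>0$. In exponents, $O(\cdot)$ hides absolute constants only. A queried value can be compared with a threshold, or rounded to logarithmically many bits, at unit cost. All other arithmetic is exact and rational.

## 2 Preliminaries

### 2.1 Matchings, potentials and reduced costs

For an $n\times n$ matrix $C$ and a permutation $\pi$, let
$$C(\pi)=\frac1n\sum_iC_{i\pi(i)},\qquad \mathrm{OT}(C)=\min_\pi C(\pi).$$
Potentials $(f,g)$ are *feasible* if the *reduced costs* $\Delta_{ij}=C_{ij}-f_i-g_j$ are nonnegative. Since $C(\pi)-\Delta(\pi)$ does not depend on $\pi$, feasibility gives $C(\pi)-\mathrm{OT}(C)\le\Delta(\pi)$.

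**Lemma 2.1 (Truncation).** *Let $(f,g)$ be feasible for a rectangular matrix with $|C_{ij}|\le H$. Put $\lambda=\max_if_i$, $f'=\max(f-\lambda,-2H)$ and $g'=\max(g+\lambda,-H)$. The reduced costs $\Delta'$ of $(f',g')$ lie in $[0,4H]$, and*
$$\Delta_{ij}=\Delta'_{ij}+a_i+b_j,\qquad a=f'-f+\lambda\ge0,\quad b=g'-g-\lambda\ge0 .$$

*Proof.* We have $f'\in[-2H,0]$ and $g'\in[-H,H]$. If either coordinate is truncated, then $f'_i+g'_j\le-H\le C_{ij}$. Otherwise $f'_i+g'_j=f_i+g_j$. The identity is immediate. ∎

### 2.2 Latent smoothness and statistical rates

**Assumption 2.2 (Latent smoothness).** Let $\mathcal Z$ be a disjoint union of $q$ copies of $[0,1]^d$, with $d\ge1$. The entries of the matrix are
$$C_{ij}=c(z_i,w_j),\qquad z_i,w_j\in\mathcal Z,$$
where $c:\mathcal Z^2\to[-1,1]$ has its derivatives of order $k$ bounded by $\Lambda_k$, for every $k$.

After scaling, this covers every $C^\infty$ cost on a product of two compact manifolds of dimension at most $d$. Our algorithms know none of $c,z_i,w_j,d,q,\Lambda_k$.

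Suppose the $z_i$ and $w_j$ are i.i.d. samples from arbitrary laws $\mu$ and $\nu$. Then $\mathrm{OT}(C)$ estimates the population cost $\mathrm{OT}_c(\mu,\nu)$, and Theorems 2.2 and 3.8 of Hundrieser et al. (2024) give
$$\mathbb E\,|\mathrm{OT}(C)-\mathrm{OT}_c(\mu,\nu)|\lesssim \mathcal R_d(n):=\begin{cases}n^{-1/2},&d<4,\\ n^{-1/2}\log n,&d=4,\\ n^{-2/d},&d>4.\end{cases}\tag{1}$$
This bound uses only two derivatives of $c$.

### 2.3 Three tools

Besides polynomial-time linear programming, we use the following results.

**(T1) Minimum-cost flow** (Chen et al., 2022; van den Brand et al., 2023). On a directed graph with $m$ arcs and integer data bounded by $U$, an integral optimal flow can be found deterministically in time $m^{1+o(1)}\log^{O(1)}U$. The same holds for integral optimal vertex potentials. They are shortest-path distances in the residual graph, and finding these is another flow problem.

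**(T2) Barycentric spanners** (Awerbuch and Kleinberg, 2008). Every finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. For $m$ vectors spanning $\mathbb R^r$, a basis with $[-2,2]$ in place of $[-1,1]$ can be found in $m\cdot\mathrm{poly}(r)$ operations.

**(T3) The Yomdin–Gromov lemma** (Gromov, 1987; Pila and Wilkie, 2006, for uniformity in families). Let $P:\mathbb R^e\to\mathbb R^s$ be polynomial of degree at most $k$. Then $P(\mathbb R^e)\cap[-1,1]^s$ is covered by the images of $C^2$ maps $(0,1)^e\to\mathbb R^s$ whose first and second partial derivatives are bounded by 1. The number of maps depends only on $(e,s,k)$, and not on the coefficients of $P$.

## 3 A Structured Surrogate from Few Cost Evaluations

Smooth latent-variable matrices are close to low-rank ones (Udell and Townsend, 2019). We need two further properties. First, large errors must be confined to few rows and columns, because a matching uses only a $1/n$ fraction of the entries. Second, the factors must remain $d$-dimensional.

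From now on, $H=\lceil\tau^{-\gamma}\rceil$.

**Proposition 3.1.** *Let an $I\times J$ matrix $C$ satisfy Assumption 2.2, and let $\tau$ be small. With $(|I|+|J|+\tau^{-2})\tau^{-O(\gamma)}$ queries and time, a randomized algorithm computes $u_i,v_j\in[-H,H]^r$, with $r\le\tau^{-o(1)}$, such that $\widetilde C_{ij}=\langle u_i,v_j\rangle$ has the following properties.*

1. *$|\widetilde C_{ij}|\le H$ for all $i,j$.*
2. *$|C_{ij}-\widetilde C_{ij}|\le e_i+e'_j$, where $e,e'\ge0$ and the averages of $e$ and of $e'$ each have expectation at most $\tau/2$.*
3. *For every $k\ge1$ there are $N_k\lesssim_k\tau^{-10d/k}$ polynomial maps $\mathbb R^d\to\mathbb R^r$ of degree at most $k$ such that every $u_i$ and every $v_j$ is within $\ell_\infty$-distance $\tau^7$ of one of their images.*

The proof, in Appendix A, applies maximal-volume cross approximation (Goreinov and Tyrtyshnikov, 2001) to a random submatrix.

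## 4 Sparse Networks for Reduced Costs

Call a directed acyclic graph a **$(K,\tau)$-network** for a nonnegative matrix $\Delta$ if:

- rows are sources, columns are sinks, and arc lengths are nonnegative multiples of $\tau$;
- each row $i$ has exactly one path to each column $j$, and its length $\ell_{ij}$ satisfies
$$\ell_{ij}\le\Delta_{ij}\le K(\ell_{ij}+2\tau).\tag{2}$$

We build such networks for the reduced costs of $\widetilde C$. Set
$$L=\lceil1/\gamma\rceil,\quad \kappa=500,\quad K=\kappa^{2L+2},\quad R=\lceil(6H/\tau)^{1/L}\rceil,\quad t_l=5HR^{-l}.$$
Then $R\lesssim\tau^{-2\gamma}$ and $\tau\lesssim t_L<\tau$.

### 4.1 Clustering at one scale

Given row potentials $f$ and a set $A$ of rows, define
$$\mathcal H(A,t)=\big\{h:A\to[0,t]\ :\ h(i)=\langle\theta,u_i\rangle-f_i+\beta,\ \ \|\theta\|_\infty\le H,\ \beta\in\mathbb R\big\}.$$
Every column of reduced costs, shifted by a constant, belongs to this class if its values on $A$ lie in $[0,t]$.

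**Lemma 4.1 (Splitting).** *Let $l<L$ and let $\tau$ be small. In time $|A|\tau^{-O(\gamma d)}$, one can partition $A$ into at most $M=\tau^{-o(1)}R^{d/2}$ parts with the following property. For every part $A'$, every $i_0\in A'$ and every $h\in\mathcal H(A,t_l)$:*

- *(a) if $h(i_0)\le t_{l+1}/\kappa$, then $h\le t_{l+1}$ on $A'$;*
- *(b) otherwise, $\max_{A'}h\le\kappa\min_{A'}h$.*

*The same holds for sets of columns, with $(v_j,g_j)$ in place of $(u_i,f_i)$.*

The proof is in Appendix B. The exponent $d/2$ comes from a packing bound for semiconcave functions. The difficulty is to keep this exponent at every level, because dividing by $t_l$ magnifies curvature. We use (T3) to restore bounded curvature at a price independent of $t_l$.

### 4.2 From clusters to a network

We refine the rows while merging the columns that the refined rows cannot distinguish. This pattern is familiar from butterfly algorithms for oscillatory integrals (Candès, Demanet and Ying, 2009). Here the clusters depend on the potentials, and the approximation is multiplicative.

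**Proposition 4.2.** *Let $\tau$ be small, and let $(f,g)$ be feasible for $\widetilde C$ with values in $\tau\mathbb Z$. A $(K,\tau)$-network for the reduced costs, whose paths have $O(L)$ arcs, can be built in time*
$$(|I|+|J|+\tau^{-d/2})\,\tau^{-O(\gamma d)}.$$

*Proof.* Write $\Delta=\Delta'+a+b$ as in Lemma 2.1, and put $S=\Delta'+\tau$. Then $\tau\le S_{ij}\le t_0$. We apply Lemma 4.1 with the truncated potentials.

*Compressing columns.* Suppose $S\le t_l$ on $A\times B$. Split $B$ at level $l$, split each part at level $l+1$, and continue through level $L-1$. This gives at most $M^{L-l}$ classes.

On each class, every row of $A$ varies by a factor of at most $\kappa$. Indeed, follow that row along the nested parts containing the class. Either (b) occurs at some step, or (a) occurs at every step. The second alternative would give $S\le t_L<\tau$, which is impossible. We keep one representative per class.

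*Construction.* Split the rows recursively to obtain a tree of depth $L$. Each node $A$ at level $l$ receives a list $B_A$ of columns with
$$|B_A|\le M^{L-l},\qquad S\le t_l\ \text{ on }A\times B_A .$$
It also receives a vertex $[A]$ and vertices $[A,j]$ for $j\in B_A$.

At the root, compress $J$ and let $B_I$ be the set of representatives. For each column $j$ with representative $j^*$, add an arc $[I,j^*]\to j$ of length $b_j$.

For each child $A'$ of a level-$l$ node $A$, add an arc $[A']\to[A]$ of length zero. Choose $i_0\in A'$ and treat the columns $j\in B_A$ as follows.

- If $S_{i_0j}>t_{l+1}/\kappa$, add a *crossing arc* $[A']\to[A,j]$ with label $S_{i_0j}$.
- By (a), the remaining columns are at most $t_{l+1}$ on $A'$. Compress them, and let $B_{A'}$ be the set of representatives. For each such $j$ with representative $j^*$, add an arc $[A',j^*]\to[A,j]$ of length zero.

No columns remain at level $L$, since $t_L<\tau$. Finally, join each row $i$ to its leaf by an arc of length $a_i$.

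*Accuracy.* A vertex $[A,j]$ has exactly one incoming arc for each child $A'$, and only rows of $A'$ can reach that arc. Tracing backwards from a column $j$ therefore gives a unique path from a given row $i$.

This path has one crossing arc. Along it, $j$ is replaced by a representative at most $L$ times, and $i$ is replaced by $i_0$ once. By the compression property and (b), each replacement changes $S$ by a factor of at most $\kappa$. Hence the label divided by $\kappa^{L+1}$ is a number $x\in[S_{ij}/K,\,S_{ij}]$.

Give the crossing arc the length $y=\max\{0,\tau\lfloor x/\tau\rfloor-\tau\}$. Then $y\le\Delta'_{ij}\le K(y+2\tau)$, and adding $a_i+b_j$ gives (2).

*Running time.* Level $l$ has at most $M^l\cdot M\cdot M^{L-l}=M^{L+1}$ pairs $(A',j)$. Each such pair, each row and each original column takes part in at most $L$ splittings. Since $L$ is fixed,
$$M^{L+1}\le\tau^{-o(1)}R^{(L+1)d/2}\le\tau^{-d/2-O(\gamma d)}.\qquad∎$$

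## 5 Optimal Transport in Almost-Linear Time

### 5.1 From a constant factor to additive accuracy

The factor $K$ is removed by repeatedly improving the potentials. The idea is that of cost scaling (Gabow and Tarjan, 1989) and of dual boosting for transshipment (Zuzic, 2023).

**Lemma 5.1.** *Let $\widetilde C$ be an $n\times n$ matrix with entries bounded in absolute value by an integer $H'\le\mathrm{poly}(1/\tau)$. Suppose that, for all feasible potentials in $\tau\mathbb Z$, a $(K,\tau)$-network of bounded depth can be built in time $m\ge n$. Then a permutation with $\widetilde C(\pi)\le\mathrm{OT}(\widetilde C)+3K\tau$ can be found in time $Km^{1+o(1)}\log^{O(1)}(1/\tau)$.*

*Proof.* Start from $f=0$ and $g=-H'$. Build the network, place a unit supply at each row and a unit demand at each column, and apply (T1) with capacities $n+1$, which are never reached. Decomposing the flow gives a permutation $\pi$. The vertex potentials give $\varphi_i,\psi_j\in\tau\mathbb Z$ with
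$$\varphi_i+\psi_j\le\ell_{ij},\qquad \frac1n\Big(\sum_i\varphi_i+\sum_j\psi_j\Big)=\ell(\pi)=:V.$$
Let $G=\mathrm{OT}(\Delta)$. By (2),
$$V\le G\le\Delta(\pi)\le K(V+2\tau).$$
If $V\le\tau$, return $\pi$, which satisfies $\Delta(\pi)\le3K\tau$.

Otherwise $G>\tau$ and $V\ge G/(3K)$. The potentials $(f+\varphi,g+\psi)$ are feasible and reduce $G$ by $V$. Truncate them by Lemma 2.1, which does not increase $G$, and repeat. Initially $G\le2H'$, so there are $O(K\log(2H'/\tau))$ rounds. ∎

### 5.2 Smooth costs

**Theorem 5.2.** *For every $\alpha>0$ there is a randomized algorithm that receives only $n$, $\varepsilon$ and query access to $C$, and has the following guarantee. Under Assumption 2.2, for all $n$ and all small $\varepsilon$, it returns a permutation $\widehat\pi$ with*
$$\mathbb E\big[C(\widehat\pi)-\mathrm{OT}(C)\big]\le\varepsilon .$$
*It makes $\lesssim(n+\varepsilon^{-2})\varepsilon^{-\alpha}$ queries, and its worst-case running time is*
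$$\lesssim\big(n+\varepsilon^{-\max\{2,\,d/2\}}\big)^{1+\alpha}.$$

*Proof.* Let $\tau$ be the largest power of two with $(3K+2)\tau\le\varepsilon$. Apply Proposition 3.1, and then Lemma 5.1 with the networks of Proposition 4.2.

Let $\bar e$ and $\bar e'$ be the averages of $e$ and $e'$. Every permutation satisfies $|C(\pi)-\widetilde C(\pi)|\le\bar e+\bar e'$. The excess cost is therefore at most $3K\tau+2(\bar e+\bar e')$, whose expectation is at most $\varepsilon$.

Put $T=n+\tau^{-\max\{2,d/2\}}$. Since $\tau^{-d}\le T^2$, the total time is $\lesssim T^{1+O(\gamma)}$. Take $\gamma$ to be a small absolute multiple of $\min\{\alpha,1\}$. No parameter of the algorithm depends on $d$. ∎

**Corollary 5.3 (Adaptive estimation).** *For every $\alpha>0$ there is an estimator $\widehat T$ that uses only cost queries, runs in time $O(n^{1+\alpha})$, and satisfies*
$$\mathbb E\,|\widehat T-\mathrm{OT}_c(\mu,\nu)|\lesssim\mathcal R_d(n)$$
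*for every $d$, every $c$ as in Assumption 2.2, and all laws $\mu,\nu$ on $\mathcal Z$.*

*Proof.* For $m=4,5,\dots,\lceil\log n\rceil$, run Theorem 5.2 with parameter $\alpha/3$ and accuracy $n^{-2/m}$. Abort each run after $n^{1+\alpha/2}$ steps. Return $C(\widehat\pi)$ for the first run that finishes, or zero if none does.

Let $d^*=\max\{d,4\}$. For large $n$, the run $m=d^*$ always finishes. The returned excess cost is then at most the sum of the excess costs of the runs $m\le d^*$, each carried to completion. This sum has expectation at most $d^*n^{-2/d^*}$. Combine this with (1). Bounded values of $n$ are absorbed in the constant. ∎

**Optimality.** An estimator making $Q$ queries sees at most $Q$ points from each law. The quadratic cost alone has minimax risk $\gtrsim(Q\log Q)^{-2/d}$ when $d>4$ (Manole and Niles-Weed, 2024). Estimating a Bernoulli mean is also a special case, and has risk $\gtrsim Q^{-1/2}$. Thus $\max\{2,d/2\}$ is the optimal exponent of $1/\varepsilon$ for estimating $\mathrm{OT}_c(\mu,\nu)$, whether one counts samples, queries or time.

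**Comparison to the literature.** For general smooth costs with $d>4$, the best previous guarantee we know is the $\varepsilon^{-d-o(1)}$ of dense solvers. Theorem 5.2 halves this exponent. For the quadratic cost with coordinates in $\mathbb R^D$, Chizat et al. (2020) obtain the exponent $\max\{6,D+2\}$, or $\lfloor D/2\rfloor+11/2$ under a hypothesis on the entropic bias. Jacobs and Phillips (2026) obtain $D+1$, or $\max\{2,(D+1)/(1+a)\}$ for $a$-Hölder densities bounded above and below, with $a<1$. They also apply (T1) to a sparse graph, but their graph is fixed and relies on the separability of the cost.

### 5.3 Wasserstein distances on unknown manifolds

The cost $\|x-y\|^p$ is in general not smooth on the diagonal. Appendix C handles this by a decomposition into scales.

**Theorem 5.4.** *Fix $p\ge1$ and $\alpha>0$. Let $\mathcal M\subset\mathbb R^D$ have diameter at most 1 and be a union of $q$ images of bi-Lipschitz $C^\infty$ maps defined on $[0,1]^d$. Let $x_1,\dots,x_n,y_1,\dots,y_n\in\mathcal M$ and $C_{ij}=\|x_i-y_j\|^p$. For small $\varepsilon$, a permutation with expected excess cost at most $\varepsilon$ can be found in time*
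$$\lesssim\big(n+\varepsilon^{-\max\{2,\,d/2,\,d/p\}}\big)^{1+\alpha}.$$
*The algorithm only queries distances among the $2n$ points and their $p$-th powers. The constants depend on $p,\alpha,d,q$ and on the bi-Lipschitz and derivative bounds of the maps, but not on $D$.*

This exponent matches the sample complexity of the plug-in estimator of $W_p^p$ (Manole and Niles-Weed, 2024; Hundrieser et al., 2024).

### 5.4 Why higher smoothness is needed

**Proposition 5.5.** *Fix $d,k\ge1$ and $\theta\in(0,1)$, and let $n=m^d$. There is $c_0>0$ with the following property. Suppose an algorithm returns a permutation with expected excess cost at most $c_0n^{-k/d}$ whenever $c$ and its derivatives up to order $k$ are bounded by 1. Then it makes $\Omega(n^{2-\theta})$ queries in the worst case.*

*Proof.* Let $z_i=w_i$ be the centers of the $m^d$ grid cells, and let $\pi$ be a uniformly random permutation. Place disjoint smooth bumps of width $1/m$ and height $-bm^{-k}$ at the points $(z_i,w_{\pi(i)})$. For a small $b=b(d,k)>0$ the derivative bounds hold, and
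$$C_{ij}=-bn^{-k/d}\,\mathbf 1\{j=\pi(i)\}.$$
Take $c_0=b\theta/2$. By Markov's inequality, the output agrees with $\pi$ in at least $j_0=\lceil(1-\theta)n\rceil$ positions with probability at least $1/2$. Fix the algorithm's coins so that this remains true.

Suppose it makes at most $Q$ distinct queries, where $Q\ge n$. At most $n$ answers are nonzero, so there are at most $(eQ/n)^n$ possible outputs. A fixed output agrees with $\pi$ in at least $j_0$ positions with probability at most $1/j_0!$. Hence $(eQ/n)^n\ge j_0!/2$, which gives the claim. ∎

For $k=2$, the rate (1) still holds, yet finding a plan at that order of accuracy takes nearly quadratically many queries. For $k=3$ and $d\ge4$, the lower bound also exceeds $\varepsilon^{-d/2}\asymp n^{3/2}$.

## 6 Conclusion and Future Work

For smooth costs on low-dimensional data, the time needed to estimate OT has the same exponent as the number of samples needed. This holds even when the cost and the geometry are both hidden. The result concerns exponents: the constants are very large, and we do not claim that the algorithm is practical.

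Two questions remain. First, Proposition 5.5 shows that at least four derivatives are needed, and we do not know whether four suffice. Second, the rate (1) holds as soon as one measure is $d$-dimensional, whereas our running time requires this of both.

## References

- Altschuler, Bach, Rudi, Niles-Weed (2019). Massively scalable Sinkhorn distances via the Nyström method.
- Arya, da Fonseca, Mount (2017). Optimal approximate polytope membership.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing.
- Azarmehr, Behnezhad, Roghani, Rubinstein (2025). Tight pair query lower bounds for matching and earth mover's distance.
- Beretta, Rubinstein (2024). Approximate earth mover's distance in truly-subquadratic time.
- van den Brand et al. (2023). A deterministic almost-linear time algorithm for minimum-cost flow.
- Callahan, Kosaraju (1995). A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields.
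- Candès, Demanet, Ying (2009). A fast butterfly algorithm for the computation of Fourier integral operators.
- Chen, Kyng, Liu, Peng, Probst Gutenberg, Sachdeva (2022). Maximum flow and minimum-cost flow in almost-linear time.
- Chizat, Roussillon, Léger, Vialard, Peyré (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. arXiv:2006.08172.
- Gabow, Tarjan (1989). Faster scaling algorithms for network problems.
- Goreinov, Tyrtyshnikov (2001). The maximal-volume concept in approximation by low-rank matrices.
- Gromov (1987). Entropy, homology and semialgebraic geometry.
- Hundrieser, Staudt, Munk (2024). Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.
- Jacobs, Phillips (2026). Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122.
- Krauthgamer, Lee (2004). Navigating nets: simple algorithms for proximity search.
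- Manole, Niles-Weed (2024). Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181.
- Minty (1962). Monotone (nonlinear) operators in Hilbert space.
- Pila, Wilkie (2006). The rational points of a definable set.
- Udell, Townsend (2019). Why are big data matrices approximately low rank?
- Zuzic (2023). A simple boosting framework for transshipment.

## Appendix A. Proof of Proposition 3.1: The Surrogate

Put $s=\lceil\tau^{-1-2\gamma}\rceil$, $\eta=\tau^2$ and $\sigma=\tau^{10}$. Let $\bar C$ be $C$ rounded to the nearest multiple of $\sigma$.

**Approximate rank.** Divide $\mathcal Z$ into $\lesssim_k\sigma^{-d/k}$ cubes, so small that on each of them every $c(\cdot,w)$ and every $c(z,\cdot)$ is within $\sigma/2$ of its Taylor polynomial of degree $k-1$. This gives a matrix $C^0$ of rank $\lesssim_k\sigma^{-d/k}$ with $|\bar C-C^0|\le\sigma$ entrywise. As $k$ is arbitrary, we may choose $C^0$ of rank at most $\varrho$, where $1\le\varrho\le\tau^{-o(1)}$.

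**Algorithm.** Sample $s$ rows and $s$ columns uniformly with replacement. For equally large sets $P$ of sampled rows and $Q$ of sampled columns, let
$$\Phi(P,Q)=|\det\bar C_{PQ}|\,\eta^{-|P|}.$$
Start from the empty sets, for which $\Phi=1$. While one of the following moves more than doubles $\Phi$, make it:

- add a row and a column;
- delete a row and a column;
- exchange one column for another.

At termination, let $r=|P|$, $u_i=\bar C_{iQ}^{\top}$ and $v_j=\bar C_{PQ}^{-1}\bar C_{Pj}$. Finally, reset $v_j$ to zero whenever $\|v_j\|_1>H$. Property 1 follows because $\|u_i\|_\infty\le1$.

**Running time.** In a $2\varrho\times2\varrho$ submatrix of $\bar C$, all singular values are at most $2\varrho$, and the last $\varrho$ are at most $2\varrho\sigma$. Such a submatrix has
$$\Phi\le(4\varrho^2\sigma/\eta^2)^\varrho<1.$$
Since $\Phi\ge1$ throughout, $|P|$ never reaches $2\varrho$. Therefore $\Phi\le(2\varrho/\eta)^{2\varrho}$, and there are at most $\tau^{-o(1)}$ moves. All numbers have $\mathrm{poly}(\varrho,\log(1/\tau))$ bits. The total time is $(s^2+|I|+|J|)\tau^{-o(1)}$.

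**Consequences of termination.** Let $Z=\bar C-\bar C_{\cdot Q}\bar C_{PQ}^{-1}\bar C_{P\cdot}$. Apply the Schur complement formula, the cofactor formula and Cramer's rule to the three moves respectively. For all sampled $i,j$, before any reset, this gives
$$|Z_{ij}|\le2\eta,\qquad \max_{a,b}\big|(\bar C_{PQ}^{-1})_{ab}\big|\le2/\eta,\qquad\|v_j\|_\infty\le2.\tag{3}$$

**Property 3.** The vectors $\bar C_{iQ}$ and $\bar C_{Pj}$ are within $\sigma$ of images of the Taylor maps above. Multiplication by $\bar C_{PQ}^{-1}$ preserves the degree of a polynomial map, and by (3) it raises the error to at most $2r\sigma/\eta\le\tau^7$. One constant map covers the vectors that were reset.

**Property 2.** Call a row *good* if, in $C^0$, it is a combination of at most $\varrho$ sampled rows with coefficients in $[-1,1]$. By (T2), among any $s+1$ rows at most $\varrho$ fail to be such a combination of the others. By exchangeability, the expected fraction of bad rows is at most $\varrho/(s+1)$. The same holds for columns.

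In $\bar C$, a good row or column equals the corresponding combination up to an entrywise error of $2\varrho\sigma$. For a good column, (3) therefore gives
$$\|v_j\|_1\le2r\varrho+4\varrho r^2\sigma/\eta\le H,$$
so it is not reset.

Each column of $Z$ is the image of the same column of $\bar C$ under a fixed linear map of $\ell_\infty$ operator norm at most $1+2r^2/\eta$. The same is true of rows. Moreover, $2\varrho\sigma(1+2r^2/\eta)\le\eta$. Hence $|Z_{ij}|\le3\varrho\eta$ when $i$ is sampled and $j$ is good. Repeating the argument for rows gives $|Z_{ij}|\le4\varrho^2\eta$ when both are good.

Thus $|C_{ij}-\widetilde C_{ij}|\le\tau/2$ on good pairs, and it is at most $2H$ everywhere. Take $e_i=\tau/4+2H\mathbf 1\{i\text{ is bad}\}$, and define $e'_j$ likewise. Each average has expectation at most $\tau/4+2H\varrho/s\le\tau/2$. ∎

## Appendix B. Proof of Lemma 4.1: Splitting

### B.1 A packing bound

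The next lemma is a functional form of the packing bound for Macbeath regions (see Arya, da Fonseca and Mount, 2017). We give a direct proof using the change of variables of Minty (1962).

**Lemma B.1.** *Let $\mathcal F$ be a nonempty finite family of $C^2$ functions on $(0,1)^d$ whose gradients and Hessians have norm at most $B$. Let $z_1,\dots,z_m\in(0,1)^d$, $s_1,\dots,s_m\in\mathbb R$ and $\delta>0$ be such that*
$$h_F(i):=s_i+F(z_i)\in[\delta,1]\qquad\text{for all }i\text{ and }F.$$
*Suppose that for all $i\ne j$, some $F$ has $h_F(i)/h_F(j)\notin[1/3,3]$. Then $m\lesssim_{d,B}\delta^{-d/2}$.*

*Proof.* **Reduction to a convex function.** Put $G_F=\frac{B+1}2\|\cdot\|^2-F$ and $y_i=s_i+\frac{B+1}2\|z_i\|^2$. Each $G_F$ is 1-strongly convex, and $h_F(i)=y_i-G_F(z_i)$. Define on $\mathbb R^d$
$$\phi(z)=\max_{F,i}\Big\{G_F(z_i)+\langle\nabla G_F(z_i),z-z_i\rangle+\tfrac12\|z-z_i\|^2\Big\}.$$
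Then $\phi-\frac12\|\cdot\|^2$ is convex and $O_{d,B}(1)$-Lipschitz, and $\phi(z_i)=\max_FG_F(z_i)$. In particular,
$$\zeta_i:=y_i-\phi(z_i)=\min_Fh_F(i)\in[\delta,1].$$
We show that, for each $t\le1$, at most $O_{d,B}(t^{-d/2})$ indices have $\zeta_i\in[t,2t)$. Summing over $t=\delta,2\delta,4\delta,\dots$ then proves the lemma.

Let $\mathcal E(z,\xi)=\phi(z)+\phi^*(\xi)-\langle z,\xi\rangle\ge0$, where $\phi^*$ is the convex conjugate. For the indices under consideration, set
$$\Sigma_i=\{\xi:\mathcal E(z_i,\xi)\le t\},\qquad V_i=\{v:|\langle\xi-\xi',v\rangle|\le t/10\ \text{ for all }\xi,\xi'\in\Sigma_i\}.$$
Fix $\xi_i\in\partial\phi(z_i)$. By strong convexity, the convex set $\Sigma_i$ contains the ball of radius $\sqrt{2t}$ about $\xi_i$. Hence $V_i$ lies in the unit ball. Every $\xi\in\Sigma_i$ satisfies $\langle\xi,v\rangle\le\phi(z_i+v)-\phi(z_i)+t$ for all $v$, so $\Sigma_i$ lies in a ball of radius $O_{d,B}(1)$ about the origin.

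By John's theorem, a translate of $\Sigma_i$ lies between a centered ellipsoid $U$ and $dU$. Then $V_i$ contains $\frac t{20d}U^\circ$, where $U^\circ$ is the polar ellipsoid. Therefore
$$\mathrm{vol}(V_i)\,\mathrm{vol}(\Sigma_i)\gtrsim_d t^d.\tag{4}$$

**Stability on $V_i$.** Let $v\in V_i$ and $\xi\in\mathbb R^d$. By convexity, $\xi_i+\frac t{t+\mathcal E(z_i,\xi)}(\xi-\xi_i)$ belongs to $\Sigma_i$. Hence
$$|\langle\xi-\xi_i,v\rangle|\le\tfrac1{10}\big(t+\mathcal E(z_i,\xi)\big).$$
We also have
$$\mathcal E(z_i+v,\xi)=\mathcal E(z_i,\xi)-\langle\xi-\xi_i,v\rangle+b,$$
where $b=\phi(z_i+v)-\phi(z_i)-\langle\xi_i,v\rangle\ge0$ does not depend on $\xi$. Choosing $\xi\in\partial\phi(z_i+v)$ makes the left side zero and shows that $b\le t/10$. Thus, for every $\xi$,
$$|\mathcal E(z_i+v,\xi)-\mathcal E(z_i,\xi)|\le\tfrac15\big(t+\mathcal E(z_i,\xi)\big).\tag{5}$$

**The sets $z_i+V_i$ are disjoint.** Suppose two of them meet. By (5),
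$$t+\mathcal E(z_j,\cdot)\le\tfrac32\big(t+\mathcal E(z_i,\cdot)\big).$$
Fix $F$ and let $\xi=\nabla G_F(z_i)$. The tangent plane of $G_F$ at $z_i$ lies below $\phi$. It therefore equals $\langle\xi,\cdot\rangle-\phi^*(\xi)-\beta$ for some $\beta\ge0$. It also lies below $G_F$, so
$$h_F(i)=\zeta_i+\mathcal E(z_i,\xi)+\beta,\qquad h_F(j)\le\zeta_j+\mathcal E(z_j,\xi)+\beta\le3h_F(i).$$
By symmetry, $h_F(i)\le3h_F(j)$. As $F$ was arbitrary, this contradicts the hypothesis.

**Volume.** By (5), the disjoint products $(z_i+V_i)\times\Sigma_i$ lie in a bounded part $\Omega$ of $\{\mathcal E\le2t\}$. For two points $(z,\xi)$ and $(z',\xi')$ of $\Omega$,
$$0\le\mathcal E(z,\xi')+\mathcal E(z',\xi)\le4t+\langle z-z',\xi-\xi'\rangle.$$
If $z+\xi=z'+\xi'$, it follows that $\|z-z'\|\le2\sqrt t$. Fubini's theorem in the coordinates $(z,z+\xi)$ gives $\mathrm{vol}(\Omega)\lesssim_{d,B}t^{d/2}$. Dividing by (4) completes the proof. ∎

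### B.2 Restoring bounded curvature

**Lemma B.2.** *Let $\mathcal P$ be a finite family of polynomials of degree at most $k$ on $\mathbb R^e$, all bounded by 1 in absolute value at points $x_1,\dots,x_m$. The indices can be divided into $O_{e,k}(1)$ groups with the following property. In each group there are points $z_i\in(0,1)^e$ and $C^2$ functions $F_P$ on $(0,1)^e$, with first and second derivatives $O_{e,k}(1)$, such that $P(x_i)=F_P(z_i)$ for all $P\in\mathcal P$.*

*Proof.* By (T2), choose a basis $P_1,\dots,P_s\in\mathcal P$ of the span of $\mathcal P$ in which every member has coordinates in $[-1,1]$. Here $s\le\binom{e+k}k$. Apply (T3) to $(P_1,\dots,P_s)$. Assign each $i$ to a chart containing $(P_1(x_i),\dots,P_s(x_i))$, and let $z_i$ be a preimage of this point. Each $F_P$ is the corresponding combination of the coordinates of the chart. ∎

### B.3 The algorithm and its analysis

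Write $t=t_l$ and $\delta=t_{l+1}/\kappa^2$. Then $t/\delta=\kappa^2R$. Since $\delta\gtrsim\tau$, for small $\tau$ we have
$$8(r+2)^2H\tau^7\le\delta.\tag{6}$$

**Step 1: additive clustering.** In $\mathbb R^{r+2}$, consider the vectors $(u_i,f_i,1)$ for $i\in A$, together with the first $r+1$ coordinate vectors multiplied by $t/H$. They span the space. Use (T2) to choose among them a basis in which they all have coordinates in $[-2,2]$. Let $\lambda_i$ be the coordinate vector of $(u_i,f_i,1)$.

For $h\in\mathcal H(A,t)$, the linear form $(\theta,-1,\beta)$ has absolute value at most $t$ on each basis vector. Consequently,
$$|h(i)-h(i')|\le t\,\|\lambda_i-\lambda_{i'}\|_1 .$$
Greedily choose a maximal set $A^\circ\subset A$ whose vectors $\lambda_i$ are more than $\delta/t$ apart in $\ell_1$. Assign every row to a member of $A^\circ$ within distance $\delta/t$. This changes each $h$ by at most $\delta$.

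**Step 2: multiplicative clustering.** Call $i,i'\in A^\circ$ *separated* if some $h\in\mathcal H(A^\circ,t)$ has
$$\frac{h(i)+2\delta}{h(i')+2\delta}\notin[1/9,9].$$
Two linear programs in $(\theta,\beta)$ decide this. Greedily choose a maximal pairwise separated set $A^\bullet\subset A^\circ$. Assign every member of $A^\circ$ to a member of $A^\bullet$ from which it is not separated. The two assignments together define the partition of $A$.

**Properties (a) and (b).** Let $h\in\mathcal H(A,t)$. Let $i,i'$ lie in the same part, with representatives $a,a'\in A^\circ$. Then
$$h(i)+\delta\le h(a)+2\delta\le81\big(h(a')+2\delta\big)\le\tfrac\kappa2\big(h(i')+\delta\big).\tag{7}$$
If $h(i_0)\le t_{l+1}/\kappa=\kappa\delta$, then (7) gives $h(i)\le\frac\kappa2(\kappa+1)\delta\le t_{l+1}$. This is (a).

If $h(i_0)>\kappa\delta$, then (7) gives $h(i')>\delta$ throughout the part. A second use of (7) gives $h(i)\le\kappa h(i')$. This is (b).

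**Number of parts.** Fix $k$. By Proposition 3.1(3), each $u_i$ is within $\tau^7$ of a point $\widetilde u_i=\Gamma(x_i)$, where $\Gamma$ is one of $N_k$ polynomial maps. We count separately the rows belonging to each $\Gamma$.

For every pair in $A^\bullet$, choose a function $h$ that separates it. Define $\widetilde h$ by the same formula with $\widetilde u_i$ in place of $u_i$. By (6), $|\widetilde h-h|\le\delta$, so
$$\frac{\widetilde h+2\delta}{h+2\delta}\in[1/2,3/2].$$
The functions $(\widetilde h+2\delta)/(2t)$ thus take values in $[\delta/(2t),1]$, and they separate every pair by a ratio outside $[1/3,3]$.

Fix one of these functions and call its values $s_i$. Subtracting it from any other cancels the term $f_i$. The difference is therefore a polynomial in $x_i$ of degree at most $k$, bounded by 1 at the points concerned. Apply Lemma B.2 with $e=d$, and then Lemma B.1 in each group. This gives
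$$|A^\bullet|\lesssim_kN_k(t/\delta)^{d/2}\lesssim_k\tau^{-10d/k}R^{d/2}.$$
Since $k$ is arbitrary, $|A^\bullet|\le\tau^{-o(1)}R^{d/2}$, uniformly in $A$, $f$ and $l$.

**Running time.** It remains to bound $|A^\circ|$. Each of the first $r$ coordinate vectors has coordinates at most $2H/t$ in absolute value in the basis of Step 1. By (6), replacing $u_i$ by $\widetilde u_i$ therefore moves $\lambda_i$ by at most $\delta/(4t)$ in $\ell_1$. On $A^\circ$, the perturbed vectors remain $\delta/(2t)$ apart.

Their coordinates are bounded by 3 and are polynomials of degree at most $k$ in $(x_i,f_i)\in\mathbb R^{d+1}$. Divide them by 3 and apply Lemma B.2 with $e=d+1$. Within each group, the points $z_i$ are then $\gtrsim_k\delta/((r+2)t)$ apart. Hence
$$|A^\circ|\lesssim_kN_k\big((r+2)R\big)^{d+1},$$
and taking $k$ large gives $|A^\circ|\le\tau^{-O(\gamma d)}$.

All numbers have $\mathrm{poly}(r,\log(1/\tau))$ bits. The spanner, the greedy selections and the linear programs therefore take time
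$$|A|\cdot\mathrm{poly}\big(|A^\circ|,r,\log(1/\tau)\big)\le|A|\,\tau^{-O(\gamma d)}.$$
The polynomial maps and charts appear only in the analysis. ∎

## Appendix C. Proof of Theorem 5.4: Wasserstein Distances

**Decomposition into blocks.** We use well-separated pairs, as in Callahan and Kosaraju (1995). Let $\rho_*$ be the largest power of two with $(9\rho_*)^p\le\varepsilon/4$.

Build nested $\rho$-nets of the $2n$ points for $\rho=1,1/2,\dots,\rho_*$, starting from a single point. Link each data point to a point of the finest net within distance $\rho_*$. Link each point of the $\rho/2$-net to a point of the $\rho$-net within distance $\rho$. The descendants of a point of the $\rho$-net form a *cell* of radius at most $2\rho$.

By the bi-Lipschitz assumption, $\mathcal M$ has bounded doubling constant and each net has $\lesssim\rho^{-d}$ points. The hierarchy can be built from distances in time $\lesssim n\log^{O(1)}(1/\varepsilon)$ (Krauthgamer and Lee, 2004).

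Start from the pair (root, root). A pair of cells at scale $\rho$ becomes a *far block* if its centers are more than $5\rho$ apart. Otherwise it is replaced by all pairs of children, or becomes a *near block* if $\rho=\rho_*$. The rows of a block are the $x_i$ in its first cell, and its columns are the $y_j$ in its second.

The blocks partition the matrix. At each scale there are $\lesssim\rho^{-d}$ blocks, and each point belongs to $\lesssim1$ of them. Distances lie in $[\rho,18\rho]$ on a far block and in $[0,9\rho_*]$ on a near block.

**Far blocks are uniformly smooth.** For a far block at scale $\rho$, let $\omega$ be the least power of two with $\omega\ge(18\rho)^p$. Note that $\omega>\varepsilon/4$.

In each chart of $\mathcal M$, the parameters of the points of a cell lie in a subcube of side $\lesssim\rho$. Rescale this subcube to $[0,1]^d$, subtract a fixed point of the block from the chart, and divide by $\rho$. Since $\rho\le1$, the resulting maps $\chi$ and all their derivatives are bounded independently of the block and of $D$.

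On the block, $C_{ij}/\omega=\Psi(\|\chi(z_i)-\chi'(w_j)\|^2)$. Here $\Psi:\mathbb R\to[0,2]$ is a smooth function equal to $\rho^pu^{p/2}/\omega$ for $u\in[1,18^2]$, and its derivative bounds can be chosen to depend only on $p$. After doubling $\omega$, the block of $C/\omega$ therefore satisfies Assumption 2.2 with uniform constants.

**Surrogate and networks.** Let $\tau\asymp\varepsilon^{1+\gamma}$ be a power of two. On each far block, apply Proposition 3.1 to $C/\omega$ with accuracy $\tau/\omega$, which is small because it is $\lesssim\varepsilon^\gamma$. Multiply the resulting surrogate by $\omega$. On near blocks, put $\widetilde C=0$.

Let $(f,g)$ be feasible for $\widetilde C$, with values in $\tau\mathbb Z$. On a far block, apply Proposition 4.2 to $(f/\omega,g/\omega)$ and multiply all lengths by $\omega$. On a near block, let $\lambda$ be the maximum of $f$ over its rows, and use one middle vertex with incoming lengths $\lambda-f_i$ and outgoing lengths $-\lambda-g_j$. These lengths are nonnegative and represent the reduced costs exactly.

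The union of these networks is a $(K,\tau)$-network for the whole matrix, so Lemma 5.1 applies.

**Error.** By Proposition 3.1(2), summing over the far blocks $I_b\times J_b$,
$$\mathbb E\max_\pi|C(\pi)-\widetilde C(\pi)|\le\frac\varepsilon4+\sum_b\frac{\tau\,(|I_b|+|J_b|)}{2n}\le\frac\varepsilon4+O\big(\tau\log(1/\varepsilon)\big).$$
The expected excess cost is at most twice this quantity plus $3K\tau$. This is at most $\varepsilon$ when $\varepsilon$ is small.

**Running time.** Put $a=\max\{2,d/2\}$. Up to a factor $\varepsilon^{-O(\gamma d)}$, the surrogates and networks at scale $\rho$ cost
$$n+\rho^{-d}(\rho^p/\varepsilon)^a .$$
The second term is a monomial in $\rho$, so it is largest at an endpoint. It equals $\varepsilon^{-a}$ at $\rho=1$, and it is $\asymp\varepsilon^{-d/p}$ at $\rho=\rho_*$. Sum over the $O(\log(1/\varepsilon))$ scales, apply Lemma 5.1, and take $\gamma$ to be a small absolute multiple of $\min\{\alpha,1\}$. ∎
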